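# Eisenberg-Gale Markets with Many Agents: Total Reality, Arithmetic Complexity, and Equivalence to PosSLP

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakrabarty, Devanur and Vazirani proved that Eisenberg-Gale markets with two agents are rational, and are solvable in strongly polynomial time when described by a combinatorial LP. We study markets with any number of agents, whose equilibria are in general irrational.

For a combinatorial market of dimension $N$, we use $\mathrm{poly}(N)\log\log(1/\epsilon)$ arithmetic operations to find an allocation and prices that satisfy every equilibrium condition exactly, except that each agent's spending may be off by a factor $1\pm\epsilon$. The bound is independent of the moneys and supplies, and its dependence on $\epsilon$ is optimal. On inputs of $L$ bits, $\mathrm{poly}(N)\log L$ operations identify the tight constraints of an exact equilibrium. Both bounds count operations at unit cost. For arbitrary rational constraint matrices we obtain $\mathrm{poly}(N,\log(1/\epsilon))$ operations, on numbers of polynomial length.

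We also show that the exact problem is polynomial-time Turing equivalent to PosSLP, already for Kelly's capacity allocation market on acyclic networks with unit moneys. Finally, the fields generated by equilibrium utilities of rational instances are precisely the totally real number fields.

## 1 Introduction

Eisenberg and Gale [EG59] showed that maximizing a weighted sum of logarithms of utilities yields the equilibrium of a linear Fisher market. Kelly [Kel97] used the same objective to share the capacity of a network. Jain and Vazirani [JV10] then introduced *Eisenberg-Gale (EG) markets*, in which the feasible utilities may be described by any linear program.

Chakrabarty, Devanur and Vazirani [CDV06] treated the case of two agents. They showed that these markets have rational equilibria, which can be found in strongly polynomial time if the linear program is combinatorial. Strongly polynomial algorithms have since been obtained for several other rational problems:

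- Linear Fisher markets and some of their extensions [Orl10, Veg16, GTV26].
- Two-player bargaining games with combinatorial constraints [Vaz12].
- Separable convex quadratic programs with combinatorial constraints [CLM26].
- General linear programs, by a 2026 result of OpenAI that was improved by Li, Tang and Fang [LTF26].

Rationality, however, already fails for three agents in Kelly's model [GJTV05]. For irrational markets with many agents, the general tools we know of are of two kinds. Ellipsoid and interior point methods [GLS93, Ye08] have bounds that grow with $\log(1/\epsilon)$ and, if every agent is to be served to relative accuracy, with the data. Width-independent methods for packing constraints [CMP21] take time polynomial in $1/\epsilon$. Neither kind says which goods are sold out at the exact equilibrium. In this paper we address both the approximate and the exact problem, assuming nothing about rationality or the number of agents.

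### 1.1 Arithmetic complexity

We show that a combinatorial market can be solved to relative error $\epsilon$ in every agent's spending with $\mathrm{poly}(N)\log\log(1/\epsilon)$ operations. Thus a strongly polynomial number of operations gives exponentially many correct digits of every budget equation.

A rate of this kind suggests Newton's method. The difficulty is that its region of fast convergence shrinks with the ratio between the smallest and the largest money. We therefore admit the agents one at a time, richest first. The current prices confine the next equilibrium to a box, and one LP over this box finds the scale of the newcomer's utility. Agents who are far richer than the newcomer are temporarily given a piecewise linear objective with a single kink. The kink holds their utilities almost fixed, yet lets them give up the small amounts that may matter greatly to the newcomer.

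Several ingredients are borrowed. Bounding variables by reduced costs is familiar from [Tar86]. Our descent step uses piecewise linear approximation as in [HS90] and iterative refinement as in [AKPS19]. The last phase is a proximal Newton method [TKC15], whose subproblems we solve with the algorithm of Cui, Li and Miao [CLM26].

### 1.2 Exact equilibria

The convergence is fast enough to pass the separation bounds for algebraic numbers, and so it identifies an exact equilibrium. This use of Newton's method goes back to Tiwari [Tiw92]; see also [ABKM09, ESY17]. The numbers involved may be exponentially long, so on a Turing machine the algorithm needs an oracle for PosSLP. This is the problem of deciding whether a straight-line program over $+,-,\times$, started from the constant $1$, computes a positive integer. It is at least as hard as comparing a sum of square roots with an integer, and it is not known to be in NP [ABKM09].

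We prove that the oracle is needed unless PosSLP is in P: a flow network can evaluate an arithmetic circuit at equilibrium. PosSLP-hardness was known for semidefinite programs [TV08] and recursive Markov chains [EY09], and computing with Taylor terms of very small quantities is a technique used in [MS21]. In those settings nonlinear constraints are available. In a market all constraints are linear, and each gate pushes back on its inputs, so this feedback must be controlled.

Our results do not give a worst-case strongly polynomial exact algorithm for many agents. By the hardness theorem, such an algorithm in the sense of [GLS93] would put PosSLP in P.

## 2 Definitions and Results

We add slack variables and write the markets of [JV10, CDV06] in equality form.

**Definition 2.1** *An EG market with $n$ agents is given by a polyhedron $X=\{x\in\mathbf R^N: Ax=b,\ x\ge0\}$, where $A$ is an integer matrix with at most $N$ rows and $b$ is rational. The utilities are $u=(x_1,\dots,x_n)$. We assume that $u$ is bounded on $X$ and that $u>0$ at some point of $X$. An instance also specifies rational moneys $m_1,\dots,m_n>0$.*

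We write $\langle A\rangle\ge N$ for the encoding length of $A$. As in [CDV06], a class of markets is *combinatorial* if $\langle A\rangle=\mathrm{poly}(N)$. Our algorithms do not need the free disposal and homogeneity conditions imposed there.

**Definition 2.2** *An equilibrium for moneys $w\in\mathbf R^n_+$ consists of $x\in X$ and prices $p$ such that $s=A^Tp$ satisfies*
$$s\ge0,\qquad x_is_i=w_i\quad(i\le n),\qquad x_js_j=0\quad(j>n).$$
*An $\epsilon$-equilibrium of an instance is an equilibrium for some $w$ with $|w_i-m_i|\le\epsilon m_i$ for all $i$. Throughout, $\epsilon\le1/4$.*

We denote an equilibrium by $(x,s)$ and call $s_i$ the *rate* of agent $i$. For a slack variable, $s_j$ is the price of the corresponding good. The conditions above are the KKT conditions for maximizing $\sum_i w_i\log x_i$ over $X$. Hence the equilibrium utilities $u^*$ for $m$ are unique, and so are the rates $m_i/u_i^*$.

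**Observation 2.1** *If $x,x'\in X$ and $s,s'$ lie in the row space of $A$, then $(x'-x)\cdot s=0$ and $(x'-x)\cdot(s'-s)=0$.*

Our first theorem describes what replaces rationality. For $n=2$ it is the rationality theorem of [CDV06]. Its first half is an application of Varchenko's theorem on critical points [Var95]; see [DSV12] for its use on analytic centers.

**Theorem 2.1** *The field $\mathbf Q(u^*)$ is totally real, has degree at most $\binom{n-1}{\lfloor (n-1)/2\rfloor}$, and contains all coordinates of some equilibrium. Every totally real field of degree $d$ arises in this way from a market with $d+1$ agents.*

Theorem 2.1 is proved in Section 3.

An *operation* is an addition, subtraction, multiplication, division or comparison of rationals, at unit cost. The following is our main result.

**Theorem 2.2** *For any number of agents, an $\epsilon$-equilibrium can be found with $\mathrm{poly}(\langle A\rangle)\log\log(1/\epsilon)$ operations, whatever $b$ and $m$ are. For combinatorial markets this is $\mathrm{poly}(N)\log\log(1/\epsilon)$. There is a fixed instance with three agents on which $\Omega(\log\log(1/\epsilon))$ operations are necessary.*

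Theorem 2.2 makes no claim about the lengths of the numbers. At a higher cost in $\epsilon$ we can bound them, and also remove the dependence on $A$.

**Theorem 2.3** *For every EG market, an $\epsilon$-equilibrium can be found with $\mathrm{poly}(N,\log(1/\epsilon))$ operations, on numbers whose length is polynomial in that of the input $(A,b,m,\epsilon)$.*

Theorems 2.2 and 2.3 are proved in Section 4.

An irrational equilibrium cannot be written down with these operations, so we ask for its combinatorial structure.

**Definition 2.3** *A set $B\subseteq\{n+1,\dots,N\}$ is a pattern of the equilibrium $(x,s)$ if $s_j=0$ for $j\in B$, and $x_j=0$ for all other $j>n$. A pattern is exact if it is a pattern of some equilibrium for $m$.*

An exact pattern eliminates all the inequalities. Indeed, $u^*$ is then the unique maximizer of $\sum_i m_i\log u_i$ on the affine space given by $Ax=b$ and $x_j=0$ for $j>n$, $j\notin B$.

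**Theorem 2.4**

*(a) Given an instance, a rational affine function $\ell$, and their total encoding length $L$, we can find an exact pattern and the sign of $\ell(u^*)$ with $\mathrm{poly}(\langle A\rangle)\log L$ operations.*

*(b) Fix a market and a vector $\bar m>0$. For all $m$ in the box $\prod_i[\bar m_i,2\bar m_i]$, outside a fraction $2^{\mathrm{poly}(N)}\epsilon$ of its volume, every pattern of every $\epsilon$-equilibrium is exact. Hence, in a combinatorial market, $\mathrm{poly}(N)$ operations find an exact pattern outside a fraction $2^{-2^N}$ of the box.*

Theorem 2.4 is proved in Section 5.

### 2.1 Capacity Allocation Markets

In Kelly's market the agents are source-sink pairs in a network with edge capacities, and an agent's utility is the flow it sends. At equilibrium only saturated edges are priced, each agent uses cheapest paths, and all money is spent. This market is combinatorial, as is the network coding market [CDV06]. The bounds above therefore apply to both, with any number of sources.

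**Theorem 2.5** *For EG markets, the following problems are polynomial-time Turing equivalent to PosSLP: finding an exact pattern, and deciding whether $u_i^*$ exceeds a given rational. Both remain PosSLP-hard for capacity allocation markets on acyclic networks in which all moneys are $1$, all capacities lie in $\{1,2,4\}$, and each agent has exactly one path.*

Different agents may have the same source and sink. Theorem 2.5 is proved in Section 6.

### 2.2 Subroutines

We use two known algorithms.

- **[CLM26, Theorem 1.1]**, extending [Tar86]. For an integer matrix $M$ and rational $q\ge0$, $c$, $d$, the program $\min\{\sum_j(q_jx_j^2/2+c_jx_j):Mx=d,\ x\ge0\}$ can be solved exactly with a number of operations polynomial in the dimensions and $\langle M\rangle$. We call such a program a QP. Linear programs are the case $q=0$.
- **[LTF26, Theorem 1].** Every rational LP can be solved exactly with a number of operations polynomial in its dimensions, on numbers of polynomial length. We need this only for Theorem 2.3.

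## 3 Total Reality of EG Markets

**Proof of Theorem 2.1** The feasible utilities form a rational polytope. Let $\Lambda$ be the affine hull of the face that has $u^*$ in its relative interior, let $V$ be its space of directions, and let $e=\dim V$. Call a point $u$ of the complexification of $\Lambda$ *critical* if it has no zero coordinate and $\sum_i m_iv_i/u_i=0$ for all $v\in V$. The point $u^*$ is critical, so $e\le n-1$.

If $u$ is critical, take $v=\operatorname{Im}u\in V$. The imaginary part of the defining equation gives $\sum_i m_i(\operatorname{Im}u_i)^2/|u_i|^2=0$, so $u$ is real.

The coordinate hyperplanes cut $\Lambda$ into regions, on each of which $\sum_i m_i\log|u_i|$ is strictly concave. Thus a region has at most one critical point, which is the maximizer. An unbounded region has none, since the function tends to infinity along any recession direction. At most $n$ hyperplanes in $\mathbf R^e$ form at most $\binom{n-1}{e}$ bounded regions [Zas75].

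Every automorphism of $\mathbf C$ permutes the critical points. So $u^*$ is algebraic, with at most $\binom{n-1}{e}$ conjugates, all real. Once the utilities, the rates and an exact pattern are fixed, the equilibrium conditions form a feasible linear system over $\mathbf Q(u^*)$. It has a solution in that field.

For the converse, let the field be generated by $\alpha_j$, whose monic minimal polynomial $\chi$ has roots $\alpha_1<\dots<\alpha_d$. Choose rationals with $a_0<\alpha_1<a_1<\dots<\alpha_d<a_d$. Then
$$\frac{\chi(t)}{\prod_i(t-a_i)}=\sum_{i=0}^d\frac{m_i}{t-a_i},\qquad m_i=\frac{\chi(a_i)}{\prod_{l\ne i}(a_i-a_l)}>0,$$
since the numerator and denominator of $m_i$ both have sign $(-1)^{d-i}$. Give agents $0,\dots,d$ the moneys $m_i$, and impose $a_{j-1}\le t\le a_j$ and $u_i\le|t-a_i|$. These constraints are linear on this interval. The displayed function is the derivative of $\sum_i m_i\log|t-a_i|$, so the equilibrium has $t=\alpha_j$. ■

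## 4 Algorithms for EG Markets

### 4.1 Admitting One Agent

Sort the agents so that $m_1\ge\dots\ge m_n$, and put $\eta=\epsilon/(12n)$. Stage $k$ receives an equilibrium $(x,s)$ in which each agent $i<k$ spends $w_i=x_is_i>0$, while $x_js_j=0$ for all $j\ge k$. Stage 1 receives any $x\in X$, with zero prices. The newcomer is meant to spend
$$w_k:=\mu:=\min\{m_k,w_1,\dots,w_{k-1}\}.$$

Let $R=\{i<k:w_i\ge2\mu/\eta^2\}$ be the set of *rich* agents, and let $S=[k]\setminus R$. For $y\in X$ define
$$H(y)=\sum_{i\in R}s_i\bigl(\eta|y_i-x_i|-y_i\bigr),\qquad G(y)=H(y)-\sum_{i\in S}w_i\log y_i .$$
These functions depend only on the first $k$ coordinates, which range over a polytope. So $G$ has a minimizer $y^*$ on $X$. Put $\mathrm{gap}(y)=(G(y)-G(y^*))/\mu$.

For vectors indexed by $S$ we use the norm $\|\delta\|^2=\sum_{i\in S}(w_i/\mu)\delta_i^2$. It dominates the maximum norm. For $i\in S$, let $r_i$ be the power of two with
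$$r_i\le\sqrt{\mu/w_i}<2r_i.$$
Since $\eta^2/2<\mu/w_i\le1$, repeated squaring and binary search find $r_i$ with $O(\log\log(1/\eta))$ operations.

**Definition 4.1** *A point $y\in X$, positive on $S$, is $\alpha$-accurate if there is $\theta$ with $\|\theta\|\le\alpha$ such that $y$ minimizes the function*
$$v\mapsto H(v)-\sum_{i\in S}w_i(1-\theta_i)\,v_i/y_i$$
*over $X$.*

The algorithm has four steps per stage, each justified by one lemma.

> **input:** $A,b,m,\epsilon$.
> Find $x\in X$ and set $s\leftarrow0$.
> **for** $k=1,\dots,n$ **do**
> 1. Find a point $y^0$ of gap $O(\log N)$ (Lemma 4.1).
> 2. Descend to a $1/2$-accurate point (Lemma 4.2).
> 3. Take Newton steps until the point $y$ is $\eta$-accurate (Lemma 4.3).
> 4. Find prices for $y$, and make this the new equilibrium $(x,s)$ (Lemma 4.4).
>
> **end**
>
> Algorithm 1: Admitting the agents in order of money

Let $\phi(\delta)=\delta-\log(1+\delta)$. The ratio $\phi(\delta)/\delta^2=\int_0^1 t\,dt/(1+t\delta)$ is decreasing. Evaluating it at $-1/2$ and $1$, and using convexity of $\phi$ beyond $1$, we get
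$$\phi(\delta)\ge\tfrac14\min\{\delta^2,|\delta|\}\quad(\delta>-1),\qquad \phi(\delta)\le\tfrac45\delta^2\quad(|\delta|\le\tfrac12).\tag{1}$$

**Lemma 4.1** *One LP yields a point $y^0\in X$ with $\mathrm{gap}(y^0)\le1+\log(16N)$.*

**Proof:** Since $s\cdot(y-x)=0$ on $X$, the function $G$ differs by a constant from $\Delta(y)-\mu\log y_k$, where
$$\Delta(y)=\sum_{i\in S\setminus\{k\}}w_i\,\phi(y_i/x_i-1)+\eta\sum_{i\in R}s_i|y_i-x_i|+\sum_{j\ge k}s_jy_j .$$
Each term of $\Delta$ is convex, nonnegative, and zero at $x$. Comparing $y^*$ with $x+t(y^*-x)$ for $0<t<1$ gives $\Delta(y^*)\le t\Delta(y^*)-\mu\log t$. Letting $t\to1$, we obtain $\Delta(y^*)\le\mu$.

So each term of $\Delta(y^*)$ is at most $\mu$. By (1), $y^*$ satisfies the bounds
$$|y_i-x_i|\le8r_ix_i\ \ (i\in S\setminus\{k\}),\qquad \eta s_i|y_i-x_i|\le\mu\ \ (i\in R),\qquad s_jy_j\le\mu\ \ (j\ge k).$$
Let $z$ maximize $y_k$ over the points of $X$ within these bounds, and put $y^0=x+(z-x)/(16N)$. Then $y_k^0\ge y_k^*/(16N)$. By (1), each term of $\Delta(y^0)$ is at most $\mu/N$. The lemma follows. ■

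**Lemma 4.2** *Let $\alpha\le1/2$. Starting from $y^0$, an $\alpha$-accurate point can be found by solving $O(\log(N/\alpha))$ LPs, each of dimension $O(N\log(N/\alpha))$.*

**Proof:** Put $\gamma=(\alpha/14)^2$, and let $\tau$ be the largest power of two with $n\tau^2\le\gamma/64$. Let $\psi$ be the piecewise linear interpolant of $t^2$ at the points $0,\pm\tau,\pm2\tau,\pm4\tau,\dots,\pm1/2$. Then $t^2\le\psi(t)\le2t^2+\tau^2$. For $|t|<1/2$, every subgradient of $\psi$ at $t$ has absolute value at most $3|t|+\tau$.

Let $y$ be the current point. For $v\in X$ write $\delta_i=v_i/y_i-1$, and put
$$\Gamma(v)=H(v)-H(y)-\sum_{i\in S}w_i\delta_i,\qquad\text{so that}\qquad G(v)-G(y)=\Gamma(v)+\sum_{i\in S}w_i\phi(\delta_i).$$
A *descent step* moves to a minimizer $y^+$ of
$$F(v)=\Gamma(v)+\sum_{i\in S}w_ir_i^2\,\psi(\delta_i/r_i)$$
over the points of $X$ in the region $|\delta_i|\le r_i/2$, $i\in S$. This is an LP. We have $F(y)=0$, and throughout the region (1) gives
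$$G(v)-G(y)+\mu\|\delta\|^2/5\ \le\ F(v)\ \le\ \Gamma(v)+2\mu\|\delta\|^2+n\mu\tau^2.\tag{2}$$

We first bound the progress of a step. Let $g=\mathrm{gap}(y)$. Take the largest $t\le1$ for which $v=y+t(y^*-y)$ lies in the region, and let $\delta$ correspond to this $v$. Convexity gives $G(v)-G(y)\le-\mu tg$, so $\Gamma(v)\le-\mu(tg+\|\delta\|^2/4)$ by (1). Since $\Gamma$ is convex and $\Gamma(y)=0$, applying (2) at $y+(v-y)/16$ gives
$$F(y^+)/\mu\le-tg/16-\|\delta\|^2/128+n\tau^2 .$$
If $t<1$, then some $|\delta_i|$ equals $r_i/2$, and $\|\delta\|^2\ge1/16$. In either case,
$$\mathrm{gap}(y^+)\le g-\min\{g/16,\,2^{-11}\}+\gamma/32.\tag{3}$$
This bound leaves $\gamma/64$ to spare, which we use in Section 4.3. As $\gamma\le2^{-7}$, the gap falls by at least $\min\{g/32,2^{-12}\}$ while it exceeds $\gamma$, and afterwards it stays at most $\gamma$. By Lemma 4.1, $O(\log(N/\alpha))$ steps bring the gap to at most $\gamma$.

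Take one further step, from $y$ to $y^+$, and now let $\delta$ correspond to $y^+$. Since $F(y^+)\le0$, the left side of (2) gives $\|\delta\|^2\le5\gamma$. So $|\delta_i|\le2r_i\|\delta\|<r_i/2$, and the bounds of the region are not tight. By first-order optimality, there are numbers $\kappa_i$ with $|\kappa_i|\le3|\delta_i|+\tau r_i$ such that $y^+$ minimizes $H(v)-\sum_{i\in S}w_i(1-\kappa_i)v_i/y_i$ over $X$.

Define $\theta$ by $1-\theta_i=(1+\delta_i)(1-\kappa_i)$. Then $y^+$ and $\theta$ satisfy the minimization condition of Definition 4.1. Moreover $|\theta_i|\le6|\delta_i|+2\tau r_i$, and therefore
$$\|\theta\|\le6\sqrt{5\gamma}+2\sqrt n\,\tau\le14\sqrt\gamma=\alpha.\qquad■$$

**Lemma 4.3** *If $y$ is $\alpha$-accurate with $\alpha\le1/2$, then one QP yields an $\alpha^2$-accurate point.*

**Proof:** With $\delta_i=v_i/y_i-1$ as before, let $y^+$ minimize $H(v)+\sum_{i\in S}w_i(\delta_i^2/2-\delta_i)$ over $X$. Let $\delta$ correspond to $y^+$. By first-order optimality, $y^+$ also minimizes $H(v)-\sum_{i\in S}w_i(1-\delta_i)v_i/y_i$. Compare $y$ and $y^+$ in this function and in that of Definition 4.1:
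$$\sum_{i\in S}w_i(1-\theta_i)\delta_i\ \le\ H(y^+)-H(y)\ \le\ \sum_{i\in S}w_i(1-\delta_i)\delta_i .$$
By Cauchy-Schwarz, $\|\delta\|\le\|\theta\|\le\alpha$. In particular $y^+$ is positive on $S$. Since $(1-\delta_i)/y_i=(1-\delta_i^2)/y_i^+$, the point $y^+$ satisfies Definition 4.1 with $\theta_i^+=\delta_i^2$. Finally, $\|\theta^+\|\le\|\delta\|_\infty\|\delta\|\le\alpha^2$. ■

The next lemma shows that the kink has done its work for the rich agents.

**Lemma 4.4** *If $y$ is $\eta$-accurate, then one LP yields an equilibrium $(y,s')$ in which each agent $i\le k$ spends an amount in $[(1-3\eta)w_i,(1+3\eta)w_i]$, and the others spend nothing.*

**Proof:** Apply LP duality to Definition 4.1. It gives $s'=A^Tp'$ with $s_j'\ge c_j$ for all $j$, and with equality whenever $y_j>0$, where
$$c_i=w_i(1-\theta_i)/y_i\ \ (i\in S),\qquad c_i=s_i(1-\eta\xi_i)\ \ (i\in R),\qquad c_j=0\ \ (j>k).$$
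Here $|\xi_i|\le1$, and $\xi_i=\operatorname{sign}(y_i-x_i)$ if $y_i\ne x_i$. Thus $s'\ge0$, and $y_js_j'$ is as required for all $j\notin R$.

By Observation 2.1, the terms $(y_j-x_j)(s_j'-s_j)$ sum to zero. We bound them in turn.

- For $j>k$, the term is $-y_js_j-x_js_j'\le0$.
- For $j=k$, it is at most $y_ks_k'\le(1+\eta)\mu$.
- For $i\in S\setminus\{k\}$, put $\rho=y_i/x_i$. The term is $w_i(2-\theta_i-\rho-(1-\theta_i)/\rho)\le w_i(1-\sqrt{1-\theta_i})^2\le w_i\theta_i^2$. These terms sum to at most $\eta^2\mu$.
- For $i\in R$, it is at most $-\eta s_i|y_i-x_i|=-\eta w_i|y_i/x_i-1|$.

Hence every rich agent has $|y_i/x_i-1|\le2\mu/(\eta w_i)\le\eta$. So $y_i>0$, $s_i'=c_i$, and $y_is_i'/w_i$ lies between $(1-\eta)^2$ and $(1+\eta)^2$. This proves that suitable prices exist. With $y$ fixed, the requirements of the lemma are linear in $p'$, so one LP finds such prices. ■

### 4.2 Combinatorial Markets

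**Proof of the upper bound in Theorem 2.2** We claim that after stage $k$, each agent $i\le k$ spends between $(1-3\eta)^km_i$ and $(1+3\eta)^km_i$. If this holds after stage $k-1$, the ordering of the moneys gives $(1-3\eta)^{k-1}m_k\le\mu\le m_k$. Lemma 4.4 then gives the claim for $k$. So Algorithm 1 ends with an $\epsilon$-equilibrium.

Each stage solves $O(\log N)$ LPs and $\lceil\log_2\log_2(1/\eta)\rceil$ QPs, all of dimension $O(N\log N)$. We represent each convex piecewise linear term by one bounded variable per piece, leaving the outer pieces of $H$ unbounded. The constraint matrices then consist of signed copies of $A$ or $A^T$ and entries $0,\pm1$. All other data enter only the objectives and the right-hand sides. By [CLM26], each subproblem takes $\mathrm{poly}(\langle A\rangle)$ operations. ■

### 4.3 Arbitrary Markets

**Proof of Theorem 2.3** Run Line 2 with $\alpha=\eta$, skip Line 3, and solve all LPs by [LTF26]. This takes at most $T=\mathrm{poly}(N,\log(1/\epsilon))$ operations. To keep the numbers short we round in two places. Let $L$ be the input length.

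*Within a stage.* Let $h=O(\log(N/\eta))$ be the number of descent steps, and let $\beta$ be the largest power of two with $4n\beta/\eta^2\le\gamma/64$. After every step but the last, enclose each $y_i^+$, $i\in S$, between consecutive multiples of $\beta4^{-h}y_i^0$. Replace $y^+$ by a minimizer of $H$ over the points of $X$ that lie in these intervals.

A step changes each coordinate in $S$ by a factor of at most 2, so these coordinates stay within a factor $4^h$ of $y_i^0$. Hence binary search finds each interval with $O(h+\log(1/\beta))$ operations, and rounding changes each such coordinate by a relative amount at most $\beta$. It does not increase $H$, and it increases $G$ by at most $2\beta\sum_{i\in S}w_i\le\gamma\mu/64$. So (3) still holds. The rounding LP is specified by the input of the stage, the point $y^0$ and short integers. All lengths in the stage are therefore polynomial in the length of its input.

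*Between stages.* Let $(x,s)$ be the output of stage $k$, and let $U_i=\max\{y_i:y\in X\}$. For $i\le k$ we have $x_i\le U_i$. Observation 2.1 gives $s_iU_i\le s\cdot x$, which is the total spending. Since $x_is_i$ is within a factor 2 of $m_i$, both $x_i$ and $s_i$ lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$.

Find their binary exponents by repeated squaring and binary search. Enclose each of them in an interval of relative length at most $\eta$ whose endpoints have $O(\log(1/\eta))$ significant bits. With two LPs, find a new point of $X$ and new prices with $s\ge0$ that respect these intervals and keep all zero coordinates of $x$ and $s$ zero. The result is an equilibrium of length $\mathrm{poly}(L)$. Each spending changes by a further factor between $(1-\eta)^2$ and $(1+\eta)^2$, which our choice of $\eta$ allows.

Only the search for exponents could take a number of operations that depends on $L$. We allow each search $T$ squarings. If this does not suffice, then $2^T\le\mathrm{poly}(L)$, and we restart the algorithm without any rounding. An operation increases the maximum length by at most a constant factor, so this run uses numbers of length $2^{O(T)}L=\mathrm{poly}(L)$. ■

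### 4.4 The Dependence on $\epsilon$

**Lemma 4.5** *Let $(x,s)$ be an $\epsilon$-equilibrium, $\rho_i=x_i/u_i^*$ and $M=\sum_i m_i$. Then $\sum_i m_i(\rho_i-1)^2/\rho_i\le4\epsilon M$.*

**Proof:** Let $(x^*,s^*)$ be an equilibrium for $m$. Observation 2.1 gives $x\cdot s^*+x^*\cdot s=x\cdot s+x^*\cdot s^*\le(2+\epsilon)M$. The left side is at least $(1-\epsilon)\sum_i m_i(\rho_i+1/\rho_i)$. Now subtract $2M$ after dividing by $1-\epsilon$. ■

**Proof of the lower bound in Theorem 2.2** We use a standard height argument; see [Hoc94] for related lower bounds. Take unit moneys and the constraints $u_1+u_3\le1$, $u_2+u_3\le2$. Then $u_3^*=1-1/\sqrt3$, a root of $\chi(t,1)$, where $\chi(a,c)=3a^2-6ac+2c^2$.

Starting from $\epsilon$ and fixed rational constants, $T$ operations produce a value $u_3=P(\epsilon)/Q(\epsilon)$. Here $P$ and $Q$ are integer polynomials whose coefficients have absolute sum at most $C=2^{2^{O(T)}}$. After cancelling a common power of the variable, we may assume $(P(0),Q(0))\ne(0,0)$. Then $\chi(P(0),Q(0))$ is a nonzero integer, so
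$$|\chi(P(\epsilon),Q(\epsilon))|\ge1-O(C^2\epsilon).$$
By Lemma 4.5, $|u_3-u_3^*|=O(\sqrt\epsilon)$, so the same quantity is $O(C^2\sqrt\epsilon)$. Hence $C^2=\Omega(\epsilon^{-1/2})$, and $T=\Omega(\log\log(1/\epsilon))$. ■

## 5 Exact Equilibria

We use two facts from real algebraic geometry [BPR06, Chapters 7 and 14]. Consider a system of $O(N)$ polynomial equations and inequalities of degree at most 2 in $O(N)$ variables.

- Its solution set has $2^{\mathrm{poly}(N)}$ connected components.
- If its coefficients are integers of $\lambda$ bits, its projection to one coordinate has a quantifier-free description by integer polynomials of degree $2^{O(N)}$ with coefficients of $\lambda2^{O(N)}$ bits.

**Proof of Theorem 2.4(a)** Consider an affine function of the utilities and rates, with coefficients of length $\mathrm{poly}(L)$. It takes a single value on the solutions of the system in Definition 2.2. By the second fact, this value is a root of a nonzero integer polynomial of the stated size. By Cauchy's root bound, it is either zero or has absolute value at least $\zeta=2^{-2^{c(N+\lceil\log L\rceil)}}$, for a suitable constant $c$.

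The moneys, equilibrium utilities and rates all lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$, as in Section 4.3. So by Lemma 4.5, if $\epsilon$ is a suitable constant power of $\zeta$, every such function evaluated at an $\epsilon$-equilibrium is within $\zeta/3$ of its exact value. We form this $\epsilon$ by $O(N+\log L)$ squarings, and compute an $\epsilon$-equilibrium $(x,s)$ by Theorem 2.2. Comparing $\ell(x_1,\dots,x_n)$ with $\pm\zeta/2$ gives the sign of $\ell(u^*)$.

Let $B=\{j>n:x_j>0\}$. Consider the projections to the first $n$ coordinates of the two polyhedra
$$\{x'\in X:\ x_j'=0\text{ for }j>n,\ j\notin B\},\qquad\{s'=A^Tp'\ge0:\ s_j'=0\text{ for }j\in B\}.$$
Both projections are described by inequalities of length $\mathrm{poly}(L)$ each [Sch86, Theorem 10.2]. The first contains the computed utilities, and the second contains the computed rates. If the exact utilities or rates violated one of these inequalities, they would violate it by at least $\zeta$, and the computed ones would violate it too. So the projections contain the exact utilities and rates. Their preimages together form an equilibrium for $m$ with pattern $B$. ■

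**Proof of Theorem 2.4(b)** Rescale the money coordinates so that the box is $[1,2]^n$. For a set $B$, let $W_0$ be the set of positive money vectors that have an equilibrium with pattern $B$. Put $W_i=W_{i-1}+[-2\epsilon,2\epsilon]e_i$. If $B$ is a pattern of an $\epsilon$-equilibrium for $m$ but is not exact, then $m\in W_n\setminus W_0$.

By the first fact, every line meets $W_{i-1}$ in at most $C=2^{\mathrm{poly}(N)}$ intervals. So a line in direction $e_i$ meets $W_i\setminus W_{i-1}$ in total length at most $4\epsilon C$. By Fubini's theorem, $W_n\setminus W_0$ has volume at most $4nC\epsilon$ within the box. Summing over the at most $2^N$ sets $B$ proves the first assertion. For the second, apply Theorem 2.2 with $\epsilon=2^{-2^{cN}}$ for a large constant $c$. ■

## 6 A Network That Evaluates a Circuit

In this section we prove Theorem 2.5. A decision problem solvable with polynomially many operations, starting from the input bits, lies in $\mathrm P^{\mathrm{PosSLP}}$ [ABKM09]. So the upper bounds follow from Theorem 2.4(a). For hardness, we first encode a circuit in a convex function and then realize that function by a network.

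Let a straight-line program with $D\ge1$ instructions compute the integer $Z$. Replacing $Z$ by $2Z-1$, we may assume $Z\ne0$. Put $J=2D+3$. We build a circuit with levels $0,\dots,J+D$. A *gate* $g$ has two distinct *tails* $a,b$ on one level, a *head* on the next level, and a sign $\sigma_g\in\{\pm1\}$.

Levels $0,\dots,J$ have two nodes each. Each node on levels $1,\dots,J$ is the head of one gate of sign $+1$, whose tails are the two nodes below it. The nodes on level $J$ have value 1. Above level $J$, each node $v$ is the head of one or two gates, and
$$\mathrm{val}(v)=\sum_{g\text{ with head }v}\sigma_g\,\mathrm{val}(a)\,\mathrm{val}(b).$$
Level $J+j$ holds two copies of the constant 1 and of each of the first $j$ results of the program. A product needs one gate. A sum or difference needs two, written as $x\cdot1\pm y\cdot1$, and an old value is carried up as $x\cdot1$. Having two copies lets us keep the tails distinct. Let $o$ be a node on the top level with $\mathrm{val}(o)=Z$.

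Let $d_v$ be the number of gates containing $v$, let $d=\max_vd_v$, and put $K=4000d$. For a gate $g$, let $\Sigma_g$ consist of the four vectors $\sigma\in\{\pm1\}^3$ with $\sigma_1\sigma_2\sigma_3=\sigma_g$. With one variable per node, define
$$\Psi(z)=-\sum_v(K-2d_v)\log(1-z_v^2)-\sum_{g=(a,b,v)}\ \sum_{\sigma\in\Sigma_g}\log(1+\sigma_1z_a+\sigma_2z_b+\sigma_3z_v)-\sum_{v\text{ on level }0}\log(1+z_v).$$
This function is strictly convex on a bounded open domain and tends to infinity at the boundary. From now on $z$ denotes its unique minimizer.

**Lemma 6.1** *We have $|z_v|\le3/K$ for all $v$, and $z_o$ has the same sign as $Z$.*

**Proof of Theorem 2.5** For each node $v$ introduce two *literals* $\lambda=(v,\pm)$, and write $z_\lambda=\pm z_v$. There are two kinds of *clauses*. Each node $v$ has the pair clause $\{(v,+),(v,-)\}$. Each gate $(a,b,v)$ and each $\sigma\in\Sigma_g$ give the gate clause $\{(a,\sigma_1),(b,\sigma_2),(v,\sigma_3)\}$. A literal of $v$ lies in one pair clause and $2d_v$ gate clauses.

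The *main edges* of the network are vertex disjoint. There is an edge $f_C$ for each clause $C$, of capacity 2 for a pair clause and 4 for a gate clause. There is also an edge $e_{\lambda,C}$ of capacity 2 for each $\lambda\in C$.

We add *connectors* of capacity 2. For each literal $\lambda$, they join the edges $e_{\lambda,C}$ into a directed path $P_\lambda$, in any order. A further connector leads from the end of each $e_{\lambda,C}$ to the start of $f_C$. The network is acyclic. The agents are as follows, where $\lambda$ is a literal of $v$.

| Agent | Path | Money | Proposed utility |
|---|---|---|---|
| $\lambda$ | $P_\lambda$ | $K/4$, plus 1 if $\lambda=(v,+)$ and $v$ is on level 0 | $1+z_\lambda$ |
| $(\lambda,C)$, $C$ a gate clause | $e_{\lambda,C}$, connector, $f_C$ | $2$ | $1-z_\lambda$ |
| $(\lambda,C)$, $C$ a pair clause | $e_{\lambda,C}$, connector, $f_C$ | $3K/4-6d_v$ | $1-z_\lambda$ |
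| $C$, a gate clause | $f_C$ | $1$ | $1+\sum_{\lambda\in C}z_\lambda$ |

No edge leaves the end of any $f_C$, so each listed path is the only one between its endpoints. The proposed utilities saturate every main edge and no connector. As a function of $z$, the sum of money times log utility is exactly $-\Psi$.

**Claim 1** *The proposed utilities are the equilibrium utilities.*

**Proof:** Let $r(\cdot)$ denote an agent's money divided by its proposed utility. By Lemma 6.1, this is within 1% of the money. We price the main edges so that each agent's path costs $r(\cdot)$.

For a gate clause $C$, put $p(f_C)=r(C)$ and $p(e_{\lambda,C})=r(\lambda,C)-r(C)$. Both lie in $(0,2)$. For the pair clause $C$ of $v$, put
$$p(e_{\lambda,C})=r(\lambda)-\sum_{\text{gate clauses }C'\ni\lambda}p(e_{\lambda,C'})\in(0,K/3).$$
The agent $(\lambda,C)$ then requires $p(f_C)$ to equal $q_\lambda:=r(\lambda,C)-p(e_{\lambda,C})$, which is positive. Expanding,
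$$q_\lambda=\sum_{\text{all }C'\ni\lambda}r(\lambda,C')-r(\lambda)-\sum_{\text{gate clauses }C'\ni\lambda}r(C').$$
Therefore $q_{(v,+)}-q_{(v,-)}=\partial\Psi/\partial z_v=0$, and the two requirements on $p(f_C)$ agree. Only saturated edges are priced, and every agent spends exactly its money. ■

By Lemma 6.1, the agent $(o,+)$ has utility greater than 1 if and only if $Z>0$.

For the pattern problem, give this agent a new source, joined to its old source by an edge of capacity 1. If $Z<0$, the old equilibrium remains one, and the new edge is not saturated. If $Z>0$, the new edge has positive price in every equilibrium. Otherwise the old market would have an equilibrium giving $(o,+)$ utility at most 1. So any exact pattern reveals the sign of $Z$.

Finally, all moneys are positive integers of polynomial magnitude. Replace each agent with money $m$ by $m$ agents with money 1 and the same path. They share the original utility equally, at the same prices. This completes the reduction. ■

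### 6.1 Proof of Lemma 6.1

The four arguments of the logarithms of a gate average to 1, so each gate contributes a nonnegative amount to $\Psi$. Therefore
$$0=\Psi(0)\ge\Psi(z)\ge(K/2)\|z\|_2^2-\sqrt2\,\|z\|_2,$$
which gives $\|z\|_2\le3/K$. Let $\rho_k$ be the maximum of $|z_v|$ over levels $k$ and higher. Then $\rho_0\le3/K<1/1000$.

**Claim 2** *For $k\ge1$ we have $\rho_k\le\rho_{k-1}^2$, and every node $v$ on level $k$ satisfies*
$$z_v=\frac4K\Bigl(\sum_{g\text{ with head }v}\sigma_gz_az_b+e_v\Bigr),\qquad|e_v|\le30d\,\rho_{k-1}^3.\tag{4}$$
*On level 0 we have $0.9\le2Kz_v\le1.1$.*

**Proof:** Let a gate $g$ contain $v$, and suppose its three variables have absolute value at most $\rho\le\rho_0$. Let $\pi_{g,v}$ be the product of the two variables other than $z_v$. Use the identity $1/(1+l)=1-l+l^2-l^3/(1+l)$. Over $\Sigma_g$, each single sign and each product of two distinct signs sums to zero. So the derivative of the gate's term with respect to $z_v$ is
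$$4z_v-8\sigma_g\pi_{g,v}-E_{g,v},\qquad|E_{g,v}|\le4\cdot2\cdot(3\rho)^3=216\rho^3\le\rho^2 .$$
The equation $\partial\Psi/\partial z_v=0$ now reads
$$2Kz_v(1+\kappa_v)=\sum_{g\ni v}(8\sigma_g\pi_{g,v}+E_{g,v})+\frac{[v\text{ is on level }0]}{1+z_v},\qquad0\le\kappa_v\le2z_v^2.\tag{5}$$

On level 0 the sum has absolute value at most $9d\rho_0^2$, which gives the last assertion. For $v$ on level $k\ge1$ or higher, (5) gives $2K|z_v|\le9d\rho_{k-1}^2$. Hence $\rho_k\le\rho_{k-1}^2$.

For $v$ on level $k$, the gates having $v$ as a tail satisfy $|\pi_{g,v}|\le\rho_k^2$. So $2Kz_v$ differs from $8\sum_{g\text{ with head }v}\sigma_gz_az_b$ by at most
$$8d\rho_k^2+216d\rho_{k-1}^3+4K\rho_k^3\le240d\rho_{k-1}^3 .$$
This is (4). ■

In particular, the maximum defining $\rho_k$ is attained on level $k$. The first $J$ levels serve to produce a very small unit.

**Claim 3** *There is $t_0\in(0,\rho_{J-1}]$ such that both nodes on level $J$ satisfy $|z_v/t_0-1|\le\xi$, where $\xi:=120d\rho_{J-1}\le10^{-2^{J-1}}$.*

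**Proof:** We show by induction that both variables on each level $k\le J$ are positive and at least $\rho_k/2$. Claim 2 gives this for $k=0$. Suppose it holds for the nodes $a,b$ on level $k<J$. By (4), both variables on level $k+1$ equal $(4/K)z_az_b$ up to a relative error of at most $120d\rho_k\le1/10$. This completes the induction.

Take $t_0=(4/K)z_az_b$, where $a,b$ are the nodes on level $J-1$. The bound on $\xi$ follows from $\rho_{J-1}\le\rho_0^{2^{J-1}}$ and $120d\rho_0\le1/10$. ■

Put $t_j=(4/K)t_{j-1}^2$, so that $0<t_j\le t_0$. Let $E_j$ be the maximum of $|z_v/t_j-\mathrm{val}(v)|$ over level $J+j$. Then $E_0\le\xi$. With $V=2^{2^D}$, all values are at most $V/2$ in absolute value.

Suppose $E_{j-1}\le1$. Then $\rho_{J+j-1}\le Vt_{j-1}$. Dividing (4) by $t_j$, and recalling that a node is the head of at most two gates, we get
$$E_j\le4VE_{j-1}+30dV^3t_{j-1}\le4VE_{j-1}+V^3\xi .$$
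Our choice $J=2D+3$ gives
$$\log_2\bigl((5V^3)^D\xi\bigr)\le6D2^D-12\cdot4^D<0.$$
So by induction $E_j\le(5V^3)^j\xi<1$ for all $j\le D$. Since $Z$ is a nonzero integer and $|z_o/t_D-Z|<1$, the numbers $z_o$ and $Z$ have the same sign. ■

## 7 Discussion

With two agents, a combinatorial market has a rational equilibrium that can be computed in strongly polynomial time [CDV06]. With many agents, a number of operations independent of the moneys and supplies still gives exponentially many digits of each budget equation, while the exact problem has the complexity of PosSLP. Two questions remain.

1. Can the factor $\log L$ in Theorem 2.4(a) be removed for all money vectors, if numbers of unrestricted length are allowed? Theorem 2.5 does not exclude this, and Theorem 2.4(b) does it for almost all of them.

2. Our reduction uses the directions of the edges to give each agent a single path. Is the exact problem PosSLP-hard for capacity allocation in undirected networks?
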